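# More Columns Can Hurt Low-Rank Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic low-rank kernel learning (SLKL) draws $M$ columns of an $n\times n$ Gram matrix and learns a sparse conical combination of the rank-1 Nyström approximations they define. Since a useless column can receive weight zero, a larger $M$ might be expected to cost only time. We show that it can multiply the risk by a power of $n$, however the penalty is tuned. Under the standard source and capacity conditions, we determine the worst-case risk for every $n$ and $M$, up to logarithms. It is non-monotone in $M$ exactly when the maximal and average leverage scores may grow at different rates. A leverage-weighted penalty removes the effect and attains the minimax rate with about as many active columns as the effective dimension. The effect also occurs on the real line: for the Gaussian kernel, Cauchy inputs and a Gaussian bump, the tuned risk is $\min\{\sqrt M/n,\;n^{-3/5}\}$ up to logarithms.

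## 1 Introduction

We want to know whether the method of Machart et al. (2011) should be offered as many columns as one can afford. That method samples a set $\mathcal S$ of $M$ columns and learns their weights $\mu$ under a one-norm penalty. Its authors left open the effect of the random choice of $\mathcal S$, the number $m_0$ of nonzero weights, and generalization bounds. In their experiments the error improves or levels off as $M$ grows. We ask whether additional columns can do damage that no choice of the hyperparameters repairs.

Earlier work does not suggest such damage. Nyström kernel ridge regression (KRR) attains the minimax rate for every $M$ above a threshold (Rudi et al., 2015; see also Bach, 2013, and Alaoui & Mahoney, 2015). There, a small $M$ can replace the ridge penalty, but is not needed for the best worst-case rate. For one-norm penalties on kernel expansions, Xiao & Zhou (2010) and Shi et al. (2011; 2019) give upper bounds when $M=n$. Dalalyan et al. (2017) and Zhang et al. (2017) construct fixed designs on which the Lasso is slow for every tuning. None of these works gives the risk of a one-norm method as a function of the number of sampled columns.

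We obtain that function in the worst case, with upper and lower bounds that match up to logarithms. The lower bound holds on a single regression problem for all large $n$ and all $M$, even if an oracle chooses the penalty after seeing the data. The mechanism is a conflict between two kinds of columns. Fitting the target can require large coefficients on common columns, hence a weak penalty. A large pool also contains rare columns, which fit noise with small coefficients and need a strong penalty. Weighting each column by its leverage resolves the conflict.

Section 2 sets up the model. Section 3 finds the worst-case rate. Section 4 derives the best $M$ and studies the weighted penalty. Section 5 solves a one-dimensional example and compares the methods.

## 2 The Model

**Notation.** The kernel $k$ is measurable, with $k(x,x)=1$, separable RKHS $\mathcal H$ and feature map $\phi$. The inputs $x_1,\dots,x_n$ are i.i.d. with law $\rho$. The outputs are $y_i=f^*(x_i)+\xi_i$, where $|f^*|\le 1/2$ and the $\xi_i$ are independent standard Gaussians. We write $\|\cdot\|_\rho$ for the norm of $L^2(\rho)$, and $\langle\cdot,\cdot\rangle_n$, $\|\cdot\|_n$ for the empirical inner product and norm.

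The set $\mathcal S$ is a uniform subset of size $M$, so we may take $\mathcal S=\{1,\dots,M\}$. We call $x_1,\dots,x_M$ the *centers*, and put
$$c_m=(k(x_i,x_m))_{i\le n},\qquad f_\beta=\sum_{m\le M}\beta_m\phi(x_m).$$

As usual, predictions are clipped to $[-1,1]$ by a map $\pi$, and the error is $\mathcal E(f)=\|\pi f-f^*\|_\rho^2$. Pointwise,
$$\min\{|f-f^*|,\tfrac12\}\le|\pi f-f^*|\le|f-f^*|,\tag{1}$$
so our lower bounds also hold without clipping.

Throughout, $n$ is large and $\Lambda=\log n$. The positive constants $c,C$ do not depend on $n$ or $M$. We write $a\lesssim b$ for $a\le C\Lambda^Cb$, and $a\approx b$ for $a\lesssim b\lesssim a$. The symbol $\asymp$ hides constants only.

### 2.1 Conical Combinations as a Lasso

With $\tilde K(\mu)=\sum_{m\le M}\mu_mc_mc_m^\top$, consider
$$\min_{\mu\ge0}\ y^\top\big(I+\tfrac1\lambda\tilde K(\mu)\big)^{-1}y+\sum_m\nu_m\mu_m.\tag{2}$$
SLKL is the case $\nu_m=\nu$. Its output $\hat f$ is the KRR function for the learned kernel. We study exact minimizers, however they are computed. The following equivalence is classical (Grandvalet, 1998).

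**Proposition 1.** *Let $w_m=\sqrt{\lambda\nu_m}/n$. Then $\hat f=f_{\hat\beta}$ and $\mu_m=\sqrt{\lambda/\nu_m}\,|\hat\beta_m|$, where $\hat\beta$ minimizes*
$$\|y-f_\beta\|_n^2+2\sum_mw_m|\beta_m|.\tag{3}$$

*Proof.* The first term of (2) is the minimum over $\beta$ of $n\|y-f_\beta\|_n^2+\lambda\sum_m\beta_m^2/\mu_m$, and the minimizer gives the KRR function. Now minimize over $\mu$ first. ∎

The fitted values of (3) are unique. They determine $\hat f$, because the centers are training points. If $\hat\beta$ is not unique, we take one of smallest support, and $m_0$ is the size of that support. The optimality conditions are
$$|\langle y-\hat f,\phi(x_m)\rangle_n|\le w_m,\qquad \langle y-\hat f,\phi(x_m)\rangle_n=w_m\operatorname{sign}\hat\beta_m\ \text{ if }\hat\beta_m\ne0.\tag{4}$$
For SLKL all the $w_m$ equal $\tau=\sqrt{\lambda\nu}/n$, and we write $\hat f_\tau$.

### 2.2 A Class of Regression Problems

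Let $\Sigma=\mathbb E\,\phi(x)\otimes\phi(x)$, and let $L$ be the integral operator of $k$ on $L^2(\rho)$. The leverage of $x$ at scale $t>0$ is
$$\ell_t(x)=\langle\phi(x),(\Sigma+t)^{-1}\phi(x)\rangle_{\mathcal H}\le1/t.$$
The class $\mathcal P$ consists of the triples $(k,\rho,f^*)$ as above such that, for all $t>0$,
$$\mathbb E\,\ell_t(x)\le Qt^{-\gamma},\qquad\sup_x\ell_t(x)\le Qt^{-\kappa},\qquad f^*=L^rg\ \text{ with }\|g\|_\rho\le1.$$
Here $0<\gamma<1$, $\gamma\le\kappa\le1$, $0<r\le1$, and $Q$ is a sufficiently large constant. The quantity $\mathbb E\,\ell_t$ is the effective dimension. Taking $\kappa=1$ makes the second condition vacuous. We assume $2r+\gamma\ge\kappa$, the usual regime for the rate $n^{-2r/(2r+\gamma)}$ (Fischer & Steinwart, 2020).

## 3 Finding the Rate

### 3.1 Estimation and Approximation

Our first bound allows some columns to be penalized too weakly, at a price of about $\Lambda/n$ each. The proof combines the projection argument of Dalalyan et al. (2017), Maurey's sampling argument (Pisier, 1981) and sample compression (Littlestone & Warmuth, 1986).

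Fix a finite-dimensional subspace $V\subset\mathcal H$ and a number $u>0$ such that $\|f\|_\rho^2\le u\|f\|_{\mathcal H}^2$ for all $f\perp V$. Let $\psi_i$ be the component of $\phi(x_i)$ orthogonal to $V$, and let $q_i=\|\psi_i\|_{\mathcal H}^2/u$.

**Proposition 2.** *Let the weights $w_m>0$ and a vector $\beta^\circ$ depend only on the inputs. Define*
$$T=\{m\le M:\ w_m<12u\Lambda\sqrt{q_m/n}\}\ \cup\ \{i\le n:\ q_i>n\},$$
$$B=\|f_{\beta^\circ}-f^*\|_n^2+\sum_mw_m|\beta^\circ_m|+(1+\dim V+|T|)\frac\Lambda n.$$
*With probability at least $1-C/n$, we have $\mathcal E(\hat f)+\sum_mw_m|\hat\beta_m|\le CB$. Moreover,*
$$\mathbb E\,\mathcal E(\hat f)+\mathbb E\,m_0/n\le C\,\mathbb E\min\{1,B\}.$$

*Proof.* Put $f^\circ=f_{\beta^\circ}$, $W=\sum w_m|\hat\beta_m|$, $W^\circ=\sum w_m|\beta_m^\circ|$ and $[f]^2=n^{-1}\sum_{i\notin T}f(x_i)^2$.

**Step 1: residual columns.** We have $\psi_m(x_i)^2=\langle\psi_m,\psi_i\rangle_{\mathcal H}^2\le u^2q_mq_i$ and $\|\psi_m\|_\rho^2\le u^2q_m$. Given $x_m$ with $q_m>0$, the variables
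$$\frac{\psi_m(x_i)^2\,\mathbf 1\{q_i\le n\}}{nu^2q_m},\qquad i\ne m,$$
are independent, lie in $[0,1]$, and have means summing to at most $1$. By Chernoff's bound, their sum exceeds $2\Lambda$ with probability at most $6n^{-2}$. The term $i=m$ is at most $1$. Hence, with probability at least $1-6/n$,
$$[\psi_m]^2+\|\psi_m\|_\rho^2\le4\Lambda u^2q_m\le\frac{nw_m^2}{36\Lambda}\qquad\text{for all }m\in\mathcal S\setminus T.\tag{5}$$

**Step 2: training error.** Condition on inputs satisfying (5). Let $\Pi$ be the orthogonal projector of $\mathbb R^n$ onto the span of the evaluation vectors of $V$, the columns $c_m$ with $m\in T$, and the coordinate vectors indexed by $T$. Its rank is at most $\dim V+2|T|$.

The norm $\|(I-\Pi)c_m\|_n$ is zero for $m\in T$ and at most $[\psi_m]$ otherwise. So $\langle\xi,(I-\Pi)c_m\rangle_n$ has variance at most $w_m^2/(36\Lambda)$. Outside an event of probability $Cn^{-3}$, each of these variables is at most $w_m/2$ in absolute value, and $\|\Pi\xi\|_n^2\le CB$. Then
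$$\langle\xi,\hat f-f^\circ\rangle_n\le C\sqrt B\,\|\hat f-f^\circ\|_n+\tfrac12(W+W^\circ).$$
Optimality in (3) gives
$$\|\hat f-f^*\|_n^2+2W\le\|f^\circ-f^*\|_n^2+2W^\circ+2\langle\xi,\hat f-f^\circ\rangle_n.$$
Together these yield
$$\|\hat f-f^*\|_n^2+W\le CB,\qquad\langle\xi,\hat f-f^\circ\rangle_n\le CB.\tag{6}$$

**Step 3: test error.** With probability at least $1-e/n$, every $J\subset\{1,\dots,n\}$ and every $f\in V+\operatorname{span}\{\phi(x_i):i\in J\}$ satisfy
$$\mathcal E(f)\le\frac Cn\sum_{i\notin J}(f-f^*)^2(x_i)+C(1+\dim V+|J|)\frac\Lambda n.\tag{7}$$
This is trivial for $|J|>n/2$. Otherwise, condition on $(x_i)_{i\in J}$, apply Theorem 5 (Appendix) to the other inputs with $\delta=n^{-|J|-1}$, and sum over $J$.

Let $h=\sum_{m\notin T}\hat\beta_m\psi_m$ and $s=1+\lfloor nW/\Lambda\rfloor$. The function $h$ is a convex combination of $0$ and the functions $\pm W\psi_m/w_m$, $m\notin T$. Average $s$ independent draws from this combination. By (5), some outcome $h'$ satisfies
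$$[h-h']^2+\|h-h'\|_\rho^2\le\frac{nW^2}{36\Lambda s}\le W.$$
Apply (7) to $f=\hat f-h+h'$, with $J$ made of $T$ and the drawn indices. By (6), $\mathcal E(f)\le CB$. Hence $\mathcal E(\hat f)\le2\mathcal E(f)+2W\le CB$. The bound in expectation follows from $\mathcal E\le9/4$ and $B\ge1/n$.

**Step 4: sparsity.** Given the inputs, Theorem 6 shows that $m_0/n$ has the same mean as $\langle\xi,\hat f-f^\circ\rangle_n$. Suppose that (5) holds and $B\le1$. Then $\|f^\circ\|_n\le3/2$ and $\|\hat f\|_n\le2\|y\|_n$. By Cauchy–Schwarz, the exceptional event of Step 2 contributes at most $Cn^{-3/2}$ to that mean. By (6), the mean is therefore at most $CB$. In all other cases use $m_0\le n$. ∎

For problems in $\mathcal P$, we take $V=V_u$, the span of the eigenvectors of $\Sigma$ with eigenvalue above $u$. Then $q_i\le2\ell_u(x_i)$, and
$$\dim V_u\le2Qu^{-\gamma},\qquad\mathbb E\,|\{i:q_i>n\}|\le2Qu^{-\gamma}.\tag{8}$$

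The comparison vector $\beta^\circ$ comes from a standard construction (see Bach, 2017). Let $\Sigma_N=N^{-1}\sum_{i\le N}\phi(x_i)\otimes\phi(x_i)$ and $t_M=(240Q\Lambda/M)^{1/\kappa}$.

**Proposition 3.** *For a problem in $\mathcal P$ and $t\ge t_M$, the event*
$$\mathcal G=\big\{\tfrac12(\Sigma+t)\preceq\Sigma_N+t\preceq\tfrac32(\Sigma+t)\ \text{ for }N=M\text{ and }N=n\big\}$$
*has probability at least $1-8/n$. There is a vector $\beta^\circ$, depending only on the inputs, such that $M\|\beta^\circ\|_2^2\le2t^{2r-2}$ on $\mathcal G$ and $\mathbb E\,\mathbf 1_{\mathcal G}\|f_{\beta^\circ}-f^*\|_n^2\le14t^{2r}$.*

*Proof.* The first claim is Theorem 4 for the vectors $(\Sigma+t)^{-1/2}\phi(x_i)$. Let $f_t$ be the projection of $f^*$ on the eigenfunctions of $L$ with eigenvalue above $t$. The source condition gives
$$\|f_t-f^*\|_\rho\le t^r,\qquad\langle f_t,(\Sigma+t)^{-1}f_t\rangle_{\mathcal H}\le t^{2r-2}.$$
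Put $h=(\Sigma_M+t)^{-1}f_t$ and $\beta^\circ_m=h(x_m)/M$, so that $f_{\beta^\circ}=\Sigma_Mh=f_t-th$. On $\mathcal G$ we have $\langle h,(\Sigma_M+t)h\rangle_{\mathcal H}\le2t^{2r-2}$. This bounds $M\|\beta^\circ\|_2^2=\langle h,\Sigma_Mh\rangle_{\mathcal H}$ and gives $\|th\|_n^2\le6t^{2r}$. Finally, $\mathbb E\|f_t-f^*\|_n^2\le t^{2r}$. ∎

### 3.2 The Worst-Case Risk

Define
$$\varepsilon=\min\left\{\Big(\frac{M^\gamma}{n^{2+\gamma}}\Big)^{\frac r{r(2+\gamma)+\gamma}},\ \ n^{-\frac{r(2+\gamma-\kappa)}{r(2+\gamma-\kappa)+\gamma}}\right\},\qquad R(n,M)=M^{-2r/\kappa}+\varepsilon.$$
The first term of $R$ is the cost of missing columns. The second is nondecreasing in $M$.

**Theorem 1 (Worst-case risk).** *The following hold for all large $n$ and all $1\le M\le n$.*

*(a) There is a deterministic $\tau$ such that, for every problem in $\mathcal P$,*
$$\mathbb E\,\mathcal E(\hat f_\tau)+\mathbb E\,m_0/n\le C\big[(\Lambda/M)^{2r/\kappa}+\Lambda\varepsilon\big].$$

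*(b) There is one problem in $\mathcal P$, independent of $n$ and $M$ and using the Gaussian kernel on a countable subset of $\ell^2$, for which*
$$\mathbb E\inf_{\tau>0}\mathcal E(\hat f_\tau)\ge c\,\Lambda^{-2}R(n,M).$$

*Proof.* Put $t=\varepsilon^{1/(2r)}$, $u=(n\varepsilon)^{-1/\gamma}$ and $\bar M=\min\{M,u^{-\kappa}\}$. The two terms defining $\varepsilon$ solve $n\varepsilon^{1+1/r}=u^2M$ and $n\varepsilon^{1+1/r}=u^{2-\kappa}$, respectively. The left side increases with $\varepsilon$ and both right sides decrease. Hence
$$u\sqrt{\bar M/n}=t^{1+r}.\tag{9}$$
Also, $n^c\le n\varepsilon\le n^{1-c}$ uniformly in $M$.

**(a)** Apply Proposition 2 with $V_u$ and $\tau=12u\Lambda\sqrt{2Q\bar M/n}\asymp\Lambda t^{1+r}$. An index in the first set defining $T$ has $\ell_u(x_m)>Q\bar M$. There is no such index if $\bar M=u^{-\kappa}$. If $\bar M=M$, their expected number is at most $u^{-\gamma}$, by Markov's inequality. With (8), we get $\mathbb E(1+\dim V_u+|T|)\le Cn\varepsilon$.

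Take $\beta^\circ$ from Proposition 3 at scale $t'=\max\{t,t_M\}$. On $\mathcal G$,
$$\tau\|\beta^\circ\|_1\le C\Lambda t^{1+r}(t')^{r-1}\le C\Lambda\varepsilon.$$
So $\mathbb E\min\{1,B\}\le C[(t')^{2r}+\Lambda\varepsilon]$, which proves (a).

**(b), Step 1: the problem.** The input space consists of the origin $o$ of $\ell^2$ and of mutually orthogonal nonzero vectors, called *leaves*. Let $k(x,x')=e^{-\|x-x'\|^2}$. With $b(x)=e^{-\|x\|^2}$ and $a=1-b^2$,
$$k(x,x')=b(x)b(x')+a(x)\mathbf 1\{x=x'\}.\tag{10}$$
A leaf $z$ of mass $p_z$ has *strength* $d_z=a(z)p_z$. By choosing $\|z\|$, we can give it any strength in $(0,p_z)$.

Let $s_j=2^{-j}$ and $N_j=\lfloor s_j^{-\gamma}j^{-2}\rfloor$. Each level $j\ge j_0$ contains the following leaves, all of strength $s_j/2$.

- Two *heavy* leaves have mass $j^{-2}$. On them, $f^*$ takes the values $\pm s_j^r$.
- For each $l=0,\dots,\lceil(\kappa-\gamma)j\rceil$, there are $N_j$ leaves of *type* $(j,l)$, each of mass $2^ls_j^\kappa$. On them, $f^*=\theta_j:=\frac12s_j^{r-(\kappa-\gamma)/2}$ if $l=0$, and $f^*=0$ otherwise.

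The origin has the remaining mass, and $f^*(o)=0$. Level $j$ has mass at most $6j^{-2}$. For $j_0$ large, $\rho(o)\ge3/4$ and $|f^*|\le1/2$. Moreover, level $j$ has at most $s_j^{-\gamma}$ leaves, each of mass at least $s_j^\kappa$.

We check the leverage conditions. By (10), $\mathcal H$ has an orthonormal basis with $\phi(o)=e_o$ and $\phi(z)=b(z)e_o+\sqrt{a(z)}\,e_z$. The inequality $(v+v')^2\ge v^2/2-v'^2$ gives
$$\Sigma\succeq\tfrac12\Big(e_o\otimes e_o+\sum_zd_z\,e_z\otimes e_z\Big).$$
So at any scale $\sigma\le1$ we have $\ell_\sigma(o)\le2$, and $\ell_\sigma(z)\le2+2p_z^{-1}\min\{1,s_j/\sigma\}$ at level $j$. It follows that $\ell_\sigma\le4\sigma^{-\kappa}$ and
$$\mathbb E\,\ell_\sigma\le2+2\sum_js_j^{-\gamma}\min\{1,s_j/\sigma\}\le C\sigma^{-\gamma}.$$
For $\sigma>1$ both conditions follow from $\ell_\sigma\le1/\sigma$.

We check the source condition. Let $\Delta$ be multiplication by $d_z$ on $L^2(\rho)$, with $d_o=0$. By (10), $\Delta g=Lg-(Lg)(o)\,b$, so $\Delta^2\preceq9L^2$. Operator monotonicity of $v\mapsto v^r$ gives $\Delta^{2r}\preceq9L^{2r}$. By construction $f^*=\Delta^rg_0$, with $\|g_0\|_\rho^2\le9\sum_{j\ge j_0}j^{-2}\le1/9$ for $j_0$ large. Thus $|\langle f^*,h\rangle_\rho|\le\|L^rh\|_\rho$ for every $h$. By the Riesz theorem, $f^*=L^rg$ with $\|g\|_\rho\le1$.

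**Step 2: missing columns.** Let $\beta_z$ be the sum of the coefficients of the centers equal to $z$. By (10),
$$f_\beta(z)=b(z)f_\beta(o)+a(z)\beta_z.\tag{11}$$
Take the least $j\ge j_0$ with $s_j^\kappa\le1/(2M)$. Let $P$ be the total mass of the leaves of type $(j,0)$ that are not centers. Then $\mathbb EP\ge N_js_j^\kappa/2$. On these leaves, (11) gives $|\pi f_\beta|\le v:=|\pi f_\beta(o)|$. So for every $\beta$,
$$\mathcal E(f_\beta)\ge\tfrac34v^2+P(\theta_j-v)_+^2\ge P\theta_j^2/2.$$
Therefore
$$\mathbb E\inf_\beta\mathcal E(f_\beta)\ge cj^{-2}s_j^{2r}\ge c\Lambda^{-2}M^{-2r/\kappa}.\tag{12}$$

It remains to treat the case $\varepsilon\ge M^{-2r/\kappa}$, that is, $M\ge t^{-\kappa}$. In this case $\bar M\ge u^{-\gamma}$. Indeed, (9) reads $(t/u)^2=\bar Mu^\gamma$. If $\bar M<u^{-\gamma}$, then $\bar M=M$ and $t<u$, so $M\ge t^{-\kappa}>u^{-\gamma}$, a contradiction.

Let $n_z$ be the number of inputs equal to $z$, and let $\bar y_z,\bar\xi_z$ be the averages over these inputs. Put $G(x)=\langle y-\hat f_\tau,\phi(x)\rangle_n$. By (10),
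$$G(z)=b(z)G(o)+a(z)\frac{n_z}n\big(\bar y_z-\hat f_\tau(z)\big).\tag{13}$$
We split the penalties at $\tau_0=t^{1+r}/1100$.

**Step 3: a small penalty fits the noise.** Choose $j$ with $u<s_j\le2u$. Since $u^\kappa\le1/\bar M\le u^\gamma$, some type $(j,l)$ has mass $p\in[1/\bar M,2/\bar M]$. Call a leaf of this type *exposed* if it is a center and
$$np/20\le n_z\le20np,\qquad|\bar\xi_z|\ge n_z^{-1/2}.$$
Since $Mp\ge1$, the leaf fails to be a center with probability at most $e^{-1}$. Markov's inequality gives $\mathbb P(n_z>20np)\le0.05$. The event $1\le n_z<np/20$ requires $np>20$, so it has probability at most $0.06$ by Chebyshev's inequality. Given the inputs, the noise condition has probability above $0.3$. Each leaf is therefore exposed with probability at least $0.15$.

Suppose that $o$ is a center and $\tau\le\tau_0$. At an exposed leaf, (4), (13) and (9) give
$$|\bar y_z-\hat f_\tau(z)|\le80\tau/u\le\tfrac12(20np)^{-1/2}.$$
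Since $|\bar\xi_z|\ge(20np)^{-1/2}$, inequality (1) shows that the leaf contributes at least $1/(80n)$ to the error. With $N$ exposed leaves, $\mathcal E(\hat f_\tau)\ge N/(80n)$.

**Step 4: a large penalty misses the signal.** Let $s=s_{j'}$ be the largest dyadic number with $s^{1+r}\le\tau_0$, so $s\asymp t$. Let $z_\pm$ be the heavy leaves of level $j'$, with mass $p'=(j')^{-2}$ and values $\pm\theta=\pm s^r$. Let $\Omega$ be the event that $o$ is a center, $np'/2\le n_{z_\pm}\le2np'$ and $|\bar\xi_{z_\pm}|\le\theta/2$. Its probability tends to one uniformly in $M$, because $M\ge n\varepsilon$ and $np'\theta^2\ge cn\varepsilon/\Lambda^2$.

Suppose that $\Omega$ holds and $\mathcal E(\hat f_\tau)<p'\theta^2/16$. Then $|\hat f_\tau-f^*|<\theta/4$ at $o$ and at $z_\pm$. By (11), $\hat\beta_{z_+}>0>\hat\beta_{z_-}$, so $G(z_\pm)=\pm\tau$ by (4). The two leaves share the same $a$ and $b$. Subtracting their equations (13) gives $2\tau\le4ap'\theta=2s^{1+r}$, that is, $\tau\le\tau_0$.

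By Steps 3 and 4, on $\Omega$,
$$\inf_{\tau>0}\mathcal E(\hat f_\tau)\ge\min\Big\{\frac N{80n},\frac{p'\theta^2}{16}\Big\}\ge c\,\frac N{N_j}\,\frac\varepsilon{\Lambda^2}.$$
Since $\mathbb E\,\mathbf 1_\Omega N/N_j\ge0.15-o(1)$, this and (12) prove (b). ∎

## 4 Analysis

We first read the best $M$ from Theorem 1. We then modify the penalty so that a large $M$ does no harm in the worst case.

### 4.1 The Best Number of Columns

Define
$$\gamma_*=\gamma\,\frac{2+\kappa}{2+\gamma},\qquad\bar\gamma=\gamma\min\Big\{1+r,\ \frac2{2+\gamma-\kappa}\Big\},\qquad M_*=n^{\kappa/(2r+\gamma_*)}.$$

**Proposition 4.** *If $\kappa=\gamma$, then $R(n,M)\asymp M^{-2r/\gamma}+n^{-2r/(2r+\gamma)}$. If $\kappa>\gamma$, then $\gamma<\gamma_*<\bar\gamma$ and*
$$\min_MR(n,M)\asymp n^{-2r/(2r+\gamma_*)},\qquad R(n,n)\asymp n^{-2r/(2r+\bar\gamma)}.$$
*In the second case, the minimal order is attained only for $M\asymp M_*$.*

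*Proof.* The decreasing term $M^{-2r/\kappa}$ meets the first term of $\varepsilon$ at $M_*\le n$, where both equal $n^{-2r/(2r+\gamma_*)}$. At $M=n$ we have $\varepsilon=n^{-2r/(2r+\bar\gamma)}\ge n^{-2r/\kappa}$.

If $\kappa=\gamma$, the second term of $\varepsilon$ equals the value at the crossing, which gives the first claim. If $\delta=\kappa-\gamma>0$, then
$$0<\frac{\gamma_*}\gamma-1=\frac\delta{2+\gamma}<\frac\delta2\le\min\Big\{r,\frac\delta{2-\delta}\Big\}=\frac{\bar\gamma}\gamma-1.$$
So the second term of $\varepsilon$ exceeds the value at the crossing by a power of $n$, and the remaining claims follow. ∎

Suppose that $\kappa>\gamma$. On the problem of Theorem 1(b), SLKL with $M_*$ columns and a preset penalty then beats SLKL with all columns and an oracle penalty, by a power of $n$. Even the best $M$ falls short of the rate $n^{-2r/(2r+\gamma)}$.

### 4.2 Leverage Weights and Memory Usage

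Rescaling columns is a known remedy for correlated Lasso designs (see Kelner et al., 2024). Here the right scale is given by the ridge leverage scores of Alaoui & Mahoney (2015), computed from the Gram matrix $K_{\mathcal S}$ of the centers alone. Put
$$t=\max\{n^{-1/(2r+\gamma)},t_M\},\qquad\hat\ell_m=M\big[K_{\mathcal S}(K_{\mathcal S}+MtI)^{-1}\big]_{mm},$$
and solve (2) with
$$\lambda\nu_m=441\,nt^2\Lambda^2\,\hat\ell_m.\tag{14}$$
This is the original SLKL problem for the columns $c_m/\sqrt{\hat\ell_m}$, so it needs no new solver.

**Theorem 2 (Weighted penalty).** *(a) With the weights (14), every problem in $\mathcal P$ and every $M\le n$ satisfy*
$$\mathbb E\,\mathcal E(\hat f)+\mathbb E\,m_0/n\le C\Lambda\big[(\Lambda/M)^{2r/\kappa}+n^{-2r/(2r+\gamma)}\big].$$
*(b) Every estimator of the form $f_\beta$ has worst-case risk over $\mathcal P$ at least $c\Lambda^{-2}\big[M^{-2r/\kappa}+n^{-2r/(2r+\gamma)}\big]$.*

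*Proof.* (a) We have $w_m=21t\Lambda\sqrt{\hat\ell_m/n}$ and $\hat\ell_m=\langle\phi(x_m),(\Sigma_M+t)^{-1}\phi(x_m)\rangle_{\mathcal H}$. Apply Propositions 2 and 3 with $u=t$ and $V=V_t$. On $\mathcal G$,
$$q_m\le2\ell_t(x_m)\le3\hat\ell_m\le6\ell_t(x_m).$$
Since $21>12\sqrt3$, the first set defining $T$ is empty. By Cauchy–Schwarz,
$$\sum_mw_m|\beta_m^\circ|\le C\Lambda t^r\Big(\frac1{nM}\sum_m\ell_t(x_m)\Big)^{1/2}.$$
With (8), we get $\mathbb E\min\{1,B\}\le C\Lambda\big(t^{2r}+(1+t^{-\gamma})/n\big)\le C\Lambda t^{2r}$.

(b) The first term is (12). For the second, keep the kernel and input law of Theorem 1(b). Choose $s_j\asymp n^{-1/(2r+\gamma)}$ and the type $(j,l)$ with the largest $l$, whose mass is $p\asymp s_j^\gamma$. Let $f^*=\pm(np)^{-1/2}$ on these leaves, with independent uniform signs, and $f^*=0$ elsewhere. Then $f^*=\Delta^rg_0$ with $\|g_0\|_\rho^2\le Cj^{-2}$, so these problems lie in $\mathcal P$ for large $n$.

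Each leaf has $n_z\le2np$ with probability at least $1/2$. In that case any rule misjudges its sign with probability at least $c$. The average risk is therefore at least $cN_j/n\ge c\Lambda^{-2}n^{-2r/(2r+\gamma)}$. ∎

The weighted method is thus optimal for every $M$, up to logarithms. Once $M\ge240Q\Lambda n^{\kappa/(2r+\gamma)}$, its solution keeps $\mathbb E\,m_0\le C\Lambda n^{\gamma/(2r+\gamma)}$ columns, however many more it is offered. Up to the logarithm, this is the assumed bound on the effective dimension at scale $t$.

## 5 A Toy Problem

The problem of Theorem 1(b) was built to be hard. We now show that additional columns also hurt in an ordinary one-dimensional setting.

### 5.1 Setup

On $\mathbb R$, take $k(x,x')=e^{-(x-x')^2}$ and $f^*(x)=\frac12e^{-x^2/r}$, with $0<r<1$. Let $\rho$ have a density $\asymp(1+|x|)^{-1/\gamma}$, with $0<\gamma<1$.

A *cell* is an interval $[i,i+1]$ with $i\in\mathbb Z$. A quantity is *negligible* if it is smaller than every power of $1/n$. Let $D=\lceil\Lambda\rceil$. Since $\|\phi^{(D)}(x)\|_{\mathcal H}^2=(2D)!/D!$, on each cell $\phi$ is within $(D!)^{-1/2}$ of its Taylor polynomial of degree $D-1$ at the midpoint. This error is negligible, and so is the corresponding error for $f^*$. We also use Markov's polynomial inequality: on a cell, $\sup|P'|\le2D^2\sup|P|$ when $\deg P\le D$.

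The next proposition says that errors cannot hide in narrow spikes, and that accuracy $t^r$ costs a one-norm of about $t^{r-1}$.

**Proposition 5.** *Fix $A>0$, and let $n^{-A}\le\zeta,t\le1$.*

*(a) If $\|\beta\|_1\le n^A$ and $|f_\beta-f^*|\ge\zeta$ at some point of a cell, then $|\pi f_\beta-f^*|\ge\zeta/4$ on a subinterval of that cell of length $1/(4D^2)$.*

*(b) If $M\ge\Lambda^{6/\gamma}$, then outside an event of negligible probability there is a vector $\beta^\circ$ with $\|\beta^\circ\|_1\lesssim t^{r-1}$ and $\sup|f_{\beta^\circ}-f^*|\le2t^r$.*

*(c) If $\|\beta\|_1\lesssim t^{r-1}$, then $\mathcal E(f_\beta)\gtrsim t^{2r}$.*

*Proof.* (a) On the cell, $f_\beta-f^*$ differs negligibly from a polynomial $P$ of degree below $D$. By Markov's inequality, $|P|$ stays above half its maximum within distance $1/(4D^2)$ of a maximizer. Conclude with (1).

(b) Let $\eta=1/\Lambda$ and $\chi_\omega(z)=e^{-\eta z^2}\cos\omega z$. A Gaussian integral gives
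$$\int k(x,z)\chi_\omega(z)\,dz=\sqrt{\frac\pi{1+\eta}}\ \exp\Big(-\frac{\omega^2/4+\eta x^2}{1+\eta}\Big)\cos\frac{\omega x}{1+\eta}.\tag{15}$$
With $\eta'=\eta/(1+\eta)$ and $Z\sim N(0,2/r-2\eta')$, we have $f^*(x)=\frac12e^{-\eta'x^2}\,\mathbb E\cos Zx$. Restricting the expectation to $|Z|\le\omega_0=2\sqrt{\log(1/t)}$ changes $f^*$ by at most $t^r$. By (15) with $\omega=(1+\eta)Z$, the restricted function is $\int\phi(z)g(z)\,dz$, where
$$|g(z)|\le Ce^{-\eta z^2}\int_{-\omega_0}^{\omega_0}e^{(1+\eta-r)v^2/4}\,dv\le C\omega_0t^{r-1}e^{-\eta z^2}.$$
Here we used $t^{-\eta}\le e^A$. So $\int|g|\lesssim t^{r-1}$, and the part outside $[-D^2,D^2]$ is negligible.

We move $g$ onto the centers by the norming-set argument of Jetter et al. (1999). Cut $[-D^2,D^2]$ into intervals of length $1/(4D^2)$. Each has mass at least $cD^{-2-2/\gamma}$, so all of them contain a center, except with negligible probability. On each cell of $[-D^2,D^2]$, Markov's inequality then gives $\sup|P|\le2\max|P(x_m)|$ for $\deg P<D$, where the maximum runs over the centers in the cell.

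By the Hahn–Banach theorem, there are coefficients on these centers such that $\int_{\rm cell}Pg=\sum\beta^\circ_mP(x_m)$ for all such $P$, and $\sum|\beta^\circ_m|\le2\int_{\rm cell}|g|$. Apply this to the Taylor polynomial of $\phi$ and sum over the cells. The resulting error is negligible in $\mathcal H$, hence uniformly.

(c) Let $s=t\Lambda^{-C_1}$ and choose $\omega$ with $e^{-\omega^2/4}=s$. By (15), $|\int f_\beta\chi_\omega|\le Cs\|\beta\|_1$. Direct integration gives $\int f^*\chi_\omega\ge cs^r$. Since $r<1$, a large constant $C_1$ makes the first quantity at most half the second. The contribution of $|z|>D^2$ is negligible, so $|f_\beta-f^*|\ge cs^r/D^2$ somewhere in $[-D^2,D^2]$. The density there is at least $cD^{-2/\gamma}$. Part (a), with a larger $A$, concludes. ∎

### 5.2 Influence of $M$

**Theorem 3 (Risk on the line).** *Fix $A\ge1/r$. For $\Lambda^{6/\gamma}\le M\le n$,*
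$$\mathbb E\inf_{\tau\ge n^{-A}}\mathcal E(\hat f_\tau)\ \approx\ \inf_{\tau\ge n^{-A}}\mathbb E\,\mathcal E(\hat f_\tau)\ \approx\ \min\Big\{\frac{M^\gamma}n,\ n^{-\frac{r(1+\gamma)}{r(1+\gamma)+\gamma}}\Big\}.$$

*Proof.* Let $\varepsilon$ now denote the right side. Put $X=n\varepsilon$, $t=\varepsilon^{1/(2r)}$ and $u=C_2X^{-1/\gamma}$, with $C_2$ a large constant. Then $u\ge1/M$ and $\sqrt{u/n}\ge t^{1+r}$. The latter is an equality up to a constant when the second term attains the minimum.

Let $V$ be spanned by the Taylor coefficients of $\phi$ on the cells meeting $[-X,X]$, so $\dim V\le CXD$. A unit vector $f\perp V$ is negligible on $[-X,X]$. It also satisfies $\int f^2dx\le\sqrt\pi$, since the Fourier transform of the kernel is at most $\sqrt\pi$. Hence $\|f\|_\rho^2\le u$, and Proposition 2 applies, with all $q_i\le1/u\le n$. We use it with the vector $\beta^\circ$ of Proposition 5(b).

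**Upper bound.** For $\tau_0=12\Lambda\sqrt{u/n}$ the set $T$ is empty, so
$$B\lesssim\varepsilon+\tau_0t^{r-1}.\tag{16}$$
If the second term attains the minimum, this gives $B\lesssim\varepsilon$.

Otherwise $X=M^\gamma$, and we take $\tau=t^{1+r}\ge n^{-1/r}$. The norm $\|\psi_m\|_{\mathcal H}$ is negligible when $|x_m|\le X$, so $T$ contains only centers outside $[-X,X]$. Their expected number is at most $CMX^{1-1/\gamma}=CX$. Again $\mathbb E\min\{1,B\}\lesssim\varepsilon$.

**Large penalties.** By Proposition 2 and (16), the solution at $\tau_0$ has $\|\hat\beta\|_1\lesssim t^{r-1}$ with probability $1-o(1)$. The one-norm of a Lasso solution is nonincreasing in $\tau$. By Proposition 5(c), $\mathcal E(\hat f_\tau)\gtrsim\varepsilon$ simultaneously for all $\tau\ge\tau_0$.

**Small penalties.** Let $Y=X/\Lambda^3\ge\Lambda^3$ and $p=Y^{-1/\gamma}\ge\Lambda^3/M$. With probability $1-o(1)$, we have $\|y\|_n^2\le n$, and every cell in $[Y,2Y]$ contains a center and between $cnp$ and $Cnp$ inputs. Using the inputs only, select $N_0\asymp Y/\Lambda$ centers $z$ whose intervals $[z-2\Lambda,z+2\Lambda]$ are disjoint and lie in $[Y,2Y]$.

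Given the inputs, $\langle\xi,\phi(z)\rangle_n$ is Gaussian with variance at least $c_1^2p/n$. Call $z$ *exposed* if this variable exceeds $c_1\sqrt{p/n}$ in absolute value. This has probability at least $0.3$. Since $p\ge c\Lambda^3u$, the threshold exceeds $2\tau_0$.

Let $n^{-A}\le\tau\le\tau_0$. At an exposed center, (4) gives
$$|\langle\hat f_\tau-f^*,\phi(z)\rangle_n|\ge\tfrac12c_1\sqrt{p/n}.$$
Comparison with $\beta=0$ in (3) gives $\|\hat\beta\|_1\le n^{A+1}$. So the inputs farther than $\Lambda$ from $z$ contribute negligibly to this inner product. The others have total weight $n^{-1}\sum k(z,x_i)\le Cp$. Therefore $|\hat f_\tau-f^*|\ge c(np)^{-1/2}$ at some point within $\Lambda$ of $z$. By Proposition 5(a), each exposed center adds at least $c/(nD^2)$ to the error, on disjoint intervals.

Let $N$ be the number of exposed centers. On an event of probability $1-o(1)$, the two ranges of penalties together give $\inf_{\tau\ge n^{-A}}\mathcal E(\hat f_\tau)\gtrsim\varepsilon N/N_0$. Taking expectations finishes the proof. ∎

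For Cauchy inputs and $f^*(x)=\frac12e^{-2x^2}$, we have $\gamma=r=1/2$. Up to logarithms, the tuned risk rises from $1/n$ to $n^{-3/5}$ as $M$ goes from a power of $\log n$ to $n^{4/5}$, and then stays there. With $\gamma$ close to $1$ and $r$ close to $0$, the loss from using all columns exceeds $n^{1-\delta}$, for any prescribed $\delta>0$.

### 5.3 Comparison of the Methods

Table 1 gives the worst-case rates over $\mathcal P$ for $r=\gamma=1/2$ and $\kappa=1$. This covers bounded targets in the unit ball of $\mathcal H$ with eigenvalues of order $j^{-2}$.

*Table 1. Worst-case risk, up to logarithms.*

| Method | Columns offered | Risk |
|---|---|---|
| SLKL (Theorem 1) | any $M\ge n^{4/5}$ | $n^{-3/5}$ |
| SLKL, best $M$ (Proposition 4) | $M=n^{5/8}$ | $n^{-5/8}$ |
| Weighted SLKL (Theorem 2) | any $M\ge n^{2/3}$ | $n^{-2/3}$ |
| Nyström KRR (Rudi et al., 2015) | any $M\ge Cn^{2/3}\log n$ | $n^{-2/3}$ |

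Nyström KRR uses all the columns it is offered. The weighted method keeps at most about $n^{1/3}$ of them in expectation. This matches the count that Rudi et al. (2015) obtain by sampling columns according to their leverage.

## 6 Conclusion

In low-rank kernel learning, the number of candidate columns is a statistical parameter that the penalty cannot replace. We have determined its effect on the worst-case risk and on a one-dimensional example, and bounded the expected number of active columns. Weighting the penalty by leverage scores makes the method rate-optimal for every number of candidates.

Several points remain open. Our bounds match only up to logarithms, and the sparsity bounds are upper bounds only. The tunings use the parameters of the class. Theorem 3, unlike Theorem 1, does not cover penalties smaller than every power of $1/n$. It would also be useful to know whether stopping the coordinate descent early reduces the harm done by rare columns.

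## A Probabilistic Tools

**Theorem 4** (Oliveira, 2010, Lemma 1 and the remark following it). *Let $Y_1,\dots,Y_N$ be i.i.d. in a separable Hilbert space, with $\|Y_1\|^2\le b$ and $\|\mathbb E\,Y_1\otimes Y_1\|\le1$. Then*
$$\mathbb P\Big(\Big\|\frac1N\sum_iY_i\otimes Y_i-\mathbb E\,Y_1\otimes Y_1\Big\|\ge\frac12\Big)\le4N^2e^{-N/(80b)}.$$

**Theorem 5** (Györfi et al., 2002, Theorem 11.2 and the proof of Theorem 11.3). *Let $\mathcal F$ be a $d$-dimensional linear space of measurable functions, and let $x_1,\dots,x_N$ be i.i.d. with law $\rho$, where $N\ge2$. With probability at least $1-\delta$, every $f\in\mathcal F$ satisfies*
$$\mathcal E(f)\le\frac8N\sum_i(\pi f-f^*)^2(x_i)+C\,\frac{(d+1)\log N+\log(1/\delta)}N,$$
*where $C$ is an absolute constant.*

**Theorem 6** (Tibshirani & Taylor, 2012, Theorem 2). *For the Lasso with any fixed design, a fixed penalty and standard Gaussian noise, $\sum_i\operatorname{Cov}(\hat y_i,y_i)$ equals the expected rank of the active columns of any solution.*

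Weights are handled by rescaling the columns. A solution of smallest support has linearly independent active columns, since otherwise one could move along a null vector until a coefficient vanishes. For such a solution the rank is $m_0$.
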